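# Jointly optimal parameters of scale-SOR iteration methods with an even number of steps for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized double steps scale-SOR (GDSSOR) method for $(W+iT)x=b$ has two scaling parameters and one relaxation factor. For real symmetric $W$ and $T$, with $W$ positive definite and $T$ positive semi-definite, we minimize its spectral radius over all three parameters simultaneously. If $W^{-1}T$ has at least three distinct eigenvalues, the minimizer is unique up to the order of the steps, and it is an explicit function of the two extreme eigenvalues and one interior eigenvalue. More generally, for every even number $s$ of steps with positive definite inner matrices, we express the jointly optimal $s+1$ real parameters through the solution of one discrete Zolotarev problem. A real form of the iteration halves the number of solves. For suitably clustered spectra, its four-step version has an arbitrarily larger asymptotic convergence rate per solve than the optimally tuned preconditioned GSOR and accelerated GSOR methods.

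*Keywords:* Complex symmetric linear systems, Scale splitting, Cyclic SOR, Optimal parameters, Equioscillation

*MSC:* 65F10, 41A20

## 1. Introduction

This paper concerns the linear system

$$Ax\equiv(W+iT)x=b, \tag{1}$$

where $b\in\mathbb C^n$, the matrices $W,T\in\mathbb R^{n\times n}$ are symmetric, and $W$ is positive definite. These assumptions hold throughout. In applications such as structural dynamics and damped wave propagation, $T$ is often positive semi-definite [1, 2].

Starting from the Hermitian and skew-Hermitian splitting (HSS), Bai et al. [1, 2] developed methods for (1) whose inner matrices are real and positive definite. Hezari et al. [8] obtained the scale-splitting method by multiplying (1) by $\alpha-i$. Zheng et al. [18] and Salkuyeh [11] alternated two such splittings, and Salkuyeh and Siahkolaei [12] gave the two steps independent parameters. Huang et al. [9] applied the SOR acceleration of [3] to the two-parameter scheme, with the following result.

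**The GDSSOR iteration method:** For $\alpha,\beta,\omega>0$ and $k=0,1,\ldots$, solve

$$\begin{cases}(\alpha W+T)x^{(k+1)}=(1-\omega)(\alpha W+T)x^{(k)}+\omega[i(W-\alpha T)y^{(k)}+(\alpha-i)b],\\ (\beta T+W)y^{(k+1)}=(1-\omega)(\beta T+W)y^{(k)}+\omega[i(\beta W-T)x^{(k+1)}+(1-\beta i)b].\end{cases} \tag{2}$$

The analysis in [9] takes $T$ positive semi-definite and restricts $\alpha,\beta$ so that the unrelaxed method already converges. Theorem 4.1 of [9] gives the best $\omega$ for fixed $\alpha,\beta$ when the Jacobi eigenvalues are all real or all imaginary. The optimal $\alpha,\beta$ are left open. Instead, both [9] and [12] minimize an upper bound, which leads to $\alpha\beta=1$.

Exact optima are known for smaller families. For $\alpha=\beta$ and $\omega=1$ the problem is studied in [11, 18], where interior eigenvalues already play a role. The preconditioned generalized SOR (PGSOR) method of Hezari et al. [7] corresponds to $\alpha\beta=1$, and its optimal factor is below $3-2\sqrt2$. The accelerated GSOR (AGSOR) method [4] and its preconditioned version PAGSOR [10] improve on GSOR and PGSOR by using two relaxation factors.

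We solve the full optimization problem for (2) and for its extension to any even number $s$ of steps. The inner matrices are required to be positive definite, and the main theorem assumes $1+\mu_{\min}\mu_{\max}>0$, where $\mu_{\min},\mu_{\max}$ are the extreme eigenvalues of $W^{-1}T$. This covers every positive semi-definite $T$. For $s=2$ we also determine the optimal factor when this inequality fails.

Two classical theories enter the proof. The first is the choice of $\omega$ in cyclic SOR for a *given* Jacobi spectrum, due to Young [16], Varga [13], Wild and Niethammer [15], and Eiermann et al. [5]. The second is the alternation theory of ADI parameters [14]; see [6] for a related use of alternation and spectral gaps in momentum methods. We prove the versions that we need. The new step joins the two: the best spectral intervals that the scalings can produce are hyperbolic translates of one another, and exactly one translate is best for SOR.

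Section 2 defines the iteration and its real form. Section 3 studies convergence, and Section 4 determines the optimal parameters. Section 5 contains comparisons and examples, and Section 6 concludes.

We use the notation

$$\Theta=\{\arctan\mu:\ \mu\in\sigma(W^{-1}T)\},\qquad \theta_-=\min\Theta,\qquad\theta_+=\max\Theta,\qquad \mathcal I=[\theta_-,\theta_+],$$

$$m=\frac{\theta_-+\theta_+}{2},\qquad \delta=\frac{\theta_+-\theta_-}{2},\qquad g=\min_{\theta\in\Theta}|\theta-m|.$$

A point of $\Theta$ at distance $g$ from $m$ is denoted by $\theta_c$. The condition $1+\mu_{\min}\mu_{\max}>0$ is equivalent to $\delta<\pi/4$.

## 2. The $s$-step scale-SOR iteration method

For real $\varphi$ we have $e^{-i\varphi}A=P_\varphi+iQ_\varphi$, where

$$P_\varphi=\cos\varphi\,W+\sin\varphi\,T,\qquad Q_\varphi=\cos\varphi\,T-\sin\varphi\,W.$$

We call an angle $\varphi$ *admissible* if $|\theta-\varphi|<\pi/2$ for all $\theta\in\mathcal I$. Modulo $2\pi$, these are exactly the angles for which $P_\varphi$ is positive definite. From now on $s\ge2$ is even.

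**The $s$-step scale-SOR iteration method:** Choose admissible angles $\varphi=(\varphi_1,\ldots,\varphi_s)$ and a real $\omega$. For $k=0,1,\ldots$, put $x_0^{(k+1)}=x_s^{(k)}$ and solve, for $l=1,\ldots,s$,

$$P_{\varphi_l}x_l^{(k+1)}=(1-\omega)P_{\varphi_l}x_l^{(k)}+\omega\big[-iQ_{\varphi_l}x_{l-1}^{(k+1)}+e^{-i\varphi_l}b\big]. \tag{3}$$

The point $x_1=\cdots=x_s=A^{-1}b$ is fixed by (3). For $s=2$, the substitution

$$\alpha=\cot\varphi_1,\qquad \beta=\tan\varphi_2$$

turns (3) into (2). If $T$ is positive semi-definite, all $\alpha,\beta>0$ correspond to admissible angles in $(0,\pi/2)$.

Half of the work in (3) can be omitted. Let $u_l$ and $b_l$ be the real parts of $x_l$ and $e^{-i\varphi_l}b$ for odd $l$, and their imaginary parts for even $l$. Then (3) contains the closed real iteration

$$P_{\varphi_l}u_l^{(k+1)}=(1-\omega)P_{\varphi_l}u_l^{(k)}+\omega\big[(-1)^{l-1}Q_{\varphi_l}u_{l-1}^{(k+1)}+b_l\big], \tag{4}$$

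and $u_{s-1}^{(k)}+iu_s^{(k)}$ approximates $A^{-1}b$. A sweep of (4) takes $s$ solves with real right-hand sides. For $s=2$ and $\varphi_1=\varphi_2$, it is the PGSOR method. A real double-step scheme without relaxation appears in [17].

Put

$$S_\varphi(\theta)=(-1)^{s/2}\prod_{l=1}^s\sin(\theta-\varphi_l),\qquad C_\varphi(\theta)=\prod_{l=1}^s\cos(\theta-\varphi_l),\qquad \nu_\varphi=\frac{S_\varphi}{C_\varphi}.$$

Admissibility gives $C_\varphi>0$ on $\mathcal I$. The next lemma is Varga's relation [13] in this setting.

**Lemma 2.1.** *The eigenvalues of the iteration matrix of (3), and also of (4), are the roots of*

$$(\lambda+\omega-1)^s=\omega^s\nu_\varphi(\theta)\lambda^{s-1},\qquad\theta\in\Theta. \tag{5}$$

**Proof.** An eigenbasis of $W^{-1}T$ diagonalizes every $P_{\varphi_l}^{-1}Q_{\varphi_l}$, with eigenvalues $\tan(\theta-\varphi_l)$. The error iteration therefore splits into $s\times s$ blocks $(I-\omega L)^{-1}((1-\omega)I+\omega N)$. Here $L$ has subdiagonal $k_2,\ldots,k_s$, the matrix $N$ has $(1,s)$ entry $k_1$, and all other entries vanish. We have $k_l=-i\tan(\theta-\varphi_l)$ for (3), and $k_l=(-1)^{l-1}\tan(\theta-\varphi_l)$ for (4). In both cases $\prod_lk_l=\nu_\varphi(\theta)$. Expanding $\det((\lambda+\omega-1)I-\lambda\omega L-\omega N)$ gives (5). ∎

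We write $\rho(\varphi,\omega)$ for the common spectral radius, and define

$$p=\max\Big\{0,\max_\Theta\nu_\varphi\Big\},\qquad q=\max\Big\{0,-\min_\Theta\nu_\varphi\Big\}.$$

In particular $\rho(\varphi,1)=\max\{p,q\}$. We will also use the following identity. If $\varphi_1,\varphi_2$ are admissible and $\cos(\varphi_1-\varphi_2)>0$, then on $\mathcal I$

$$\tan(\theta-\varphi_1)\tan(\theta-\varphi_2)=\frac{1-F(\theta)}{1+F(\theta)},\qquad F(\theta)=\frac{\cos(2\theta-\varphi_1-\varphi_2)}{\cos(\varphi_1-\varphi_2)}>-1. \tag{6}$$

## 3. Convergence analysis of the scale-SOR iteration method

We begin with two lemmas that relate the spectral radius to $p$ and $q$. They belong to the cyclic SOR theory of [5, 15].

**Lemma 3.1.** *Let $a,\varepsilon$ be real. If all zeros of $f(z)=z^s-az^{s-1}-\varepsilon$ lie in $|z|\le1$, then*

$$a\le1-\varepsilon,\qquad (s-2)a\le s(1+\varepsilon).$$

**Proof.** Let $z_j$ be the zeros. For real $z>1$ we have $f(z)>0$ and

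$$\frac{zf'(z)}{f(z)}-\frac s2=\sum_j\frac{z^2-|z_j|^2}{2|z-z_j|^2}>0.$$

Letting $z\downarrow1$ gives $f(1)\ge0$ and $2f'(1)\ge sf(1)$. These are the two inequalities. ∎

For $0<r<1$ define

$$p_s(r)=r\Big(\frac{s-2}{s-1-r}\Big)^s,\qquad q_s(r)=r\Big(\frac{s}{s-1-r}\Big)^s.$$

**Lemma 3.2.** *Let $\varphi$ be admissible and $0<r<1$.*

*(a) If $\omega$ is real and $\rho(\varphi,\omega)\le r$, then $U=(p/r)^{1/s}$ and $V=(q/r)^{1/s}$ satisfy*

$$(1+r)U+(1-r)V\le2,\qquad U\le\frac{s}{s-1+r},\qquad V\le\frac{s}{s-1-r}. \tag{7}$$

*Equality in the last inequality forces $\omega=1-r/(s-1)$.*

*(b) If $p\le p_s(r)$, $q\le q_s(r)$ and $\omega=1-r/(s-1)$, then $\rho(\varphi,\omega)\le r$. Equality holds if $q=q_s(r)$.*

**Proof.** (a) The product of the roots of (5) has modulus $|1-\omega|^s$. Hence $\omega=1-r\varepsilon>0$ with $|\varepsilon|\le1$. Consider the polynomials

$$z^s-\omega Uz^{s-1}-\varepsilon\qquad\text{and}\qquad z^s-\omega Vz^{s-1}+\varepsilon.$$

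If $z$ is a zero of the first, then $\lambda=rz^s$ solves (5) with $\nu_\varphi(\theta)$ replaced by $p$. If $z$ is a zero of the second, then $\lambda=-rz^s$ solves (5) with $\nu_\varphi(\theta)$ replaced by $-q$. Each of $p$ and $-q$, when nonzero, is a value of $\nu_\varphi$ on $\Theta$, so in that case $|z|\le1$. When it is zero, $|z|\le1$ follows from $|\varepsilon|\le1$. Lemma 3.1 now yields

$$\omega U\le1-\varepsilon,\qquad \omega V\le1+\varepsilon,\qquad \tfrac{s-2}{s}\,\omega U\le1+\varepsilon,\qquad \tfrac{s-2}{s}\,\omega V\le1-\varepsilon.$$

Insert these bounds into the identity

$$(1+r)(1-\varepsilon)+(1-r)(1+\varepsilon)=2\omega.$$

The first and second bounds give the first inequality of (7). The first and third give the second, and the second and fourth give the last. Equality in the last requires $(s-2)(1+\varepsilon)=s(1-\varepsilon)$, that is, $\varepsilon=1/(s-1)$.

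(b) Put $\varepsilon=1/(s-1)$ and $\lambda=rw\ne0$. Equation (5) becomes

$$w(1-\varepsilon/w)^s=\omega^s\nu_\varphi(\theta)/r\in\big[-(1+\varepsilon)^s,\,(1-\varepsilon)^s\big].$$

Suppose $|w|>1$. The left side then has modulus greater than $(1-\varepsilon)^s$, so it equals $-a^s$ with $0<a\le1+\varepsilon$. Writing $w=-z^s$, we get $(z+\varepsilon z^{1-s})^s=a^s$. After multiplying $z$ by an $s$th root of unity, we may assume that $z+\varepsilon z^{1-s}=a$.

Let $z=ye^{it}$ with $y>1$. Taking imaginary parts gives

$$y^s|\sin t|=\varepsilon|\sin(s-1)t|\le|\sin t|.$$

Thus $z$ is real, and $a=y+\varepsilon y^{1-s}>1+\varepsilon$, a contradiction. Finally, $w=-1$ is a root when $\nu_\varphi(\theta)=-q_s(r)$. ∎

For $s=2$ we can now remove the restrictions in Theorems 3.1 and 4.1 of [9]. Formula (8) below is Young's formula for a Jacobi spectrum in an ellipse [16, Chapter 6].

**Theorem 3.1.** *Let $s=2$, let $\varphi$ be admissible, and let $\omega$ be real. Then $\rho(\varphi,\omega)<1$ if and only if*

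$$\cos(\varphi_1-\varphi_2)>0\qquad\text{and}\qquad0<\omega<\frac{2}{1+\sqrt q}.$$

*The first condition holds for all $\alpha,\beta>0$ when $T$ is positive semi-definite. Under the first condition, $\rho(\varphi,\cdot)$ attains its minimum at $\omega_0$, where*

$$\omega_0=\frac{2}{1+\sqrt{1-p+q}},\qquad \rho(\varphi,\omega_0)=\Big(\frac{\sqrt p+\sqrt q}{1+\sqrt{1-p+q}}\Big)^2. \tag{8}$$

**Proof.** The zeros of a real quadratic $\lambda^2-c_1\lambda+c_0$ lie in the open unit disc exactly when $|c_0|<1$ and $|c_1|<1+c_0$ [16]. For (5) this means $0<\omega<2$, $\nu_\varphi<1$ and $\omega^2\nu_\varphi>-(2-\omega)^2$ on $\Theta$. Since $1-\nu_\varphi=\cos(\varphi_1-\varphi_2)/C_\varphi$, the criterion follows.

Now assume the first condition, so that $p<1$, and put

$$t_0=\tfrac12\omega_0(\sqrt q+\sqrt p),\qquad t_1=\tfrac12\omega_0(\sqrt q-\sqrt p).$$

The function $(1+t^2)\sqrt p+(1-t^2)\sqrt q-2t$ is strictly decreasing on $[0,1]$ and vanishes at $t_0<1$. The first inequality of (7) therefore gives $\rho(\varphi,\omega)\ge t_0^2$ for every real $\omega$. For $\omega=\omega_0$, the roots of (5) have product $t_0^2t_1^2$, and their sum lies in $[-(t_0^2+t_1^2),\,t_0^2+t_1^2]$. As $|t_1|\le t_0$, both have modulus at most $t_0^2$. ∎

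## 4. The optimal parameters of the scale-SOR iteration method

Until Theorem 4.3 we assume $\delta<\pi/4$. Every angle in $\mathcal I$ is then admissible. Define the discrete Zolotarev number

$$Z_s=\min_{\psi\in\mathcal I^s}\ \max_{\theta\in\Theta}\ \prod_{l=1}^s|\tan(\theta-\psi_l)|. \tag{9}$$

The minimum exists by compactness, and $Z_s\le\tan^s\delta<1$. If $\Theta$ has at most $s$ points, then $Z_s=0$, and a minimizer with $\omega=1$ gives spectral radius zero. We therefore assume that $\Theta$ has more than $s$ points, so that $Z_s>0$. Fix a minimizer $\psi$ with $\psi_1\le\cdots\le\psi_s$.

**Lemma 4.1.** *There are points $\eta_0,\ldots,\eta_s\in\Theta$ with $\eta_0<\psi_1<\eta_1<\cdots<\psi_s<\eta_s$ at which $\nu_\psi$ takes the values $\pm Z_s$ with alternating signs.*

**Proof.** Let $E=\{\theta\in\Theta:|\nu_\psi(\theta)|=Z_s\}$. This set contains no $\psi_l$. It is impossible that arbitrarily small changes of $\psi$ strictly decrease $|\nu_\psi|$ at every point of $E$. Indeed, since $\Theta$ is finite, a small enough change of this kind would decrease the maximum in (9). Any angle that had left $\mathcal I$ could then be moved to the nearest endpoint without increasing any factor.

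If $E$ had no point below $\psi_1$, increasing $\psi_1$ would be such a change. In the same way, $E$ has a point above $\psi_s$.

Suppose that $E$ has no point between $\psi_l$ and $\psi_{l+1}$, including the case where these angles coincide. Let $F$ be the function in (6) for this pair. Then $-1<F<1$ on $E$. For $t>0$ put

$$F_t(\theta)=F(\theta)+t\cos2(\theta-m).$$

Because $\delta<\pi/4$, we have $F_t>F$ on $\mathcal I$, and in particular $F_t(\psi_l)>1$. Hence $F_t(\theta)=a_t\cos(2\theta-\sigma_t)$ with $a_t>1$, where $a_t\to\sec(\psi_{l+1}-\psi_l)$ and $\sigma_t\to\psi_l+\psi_{l+1}$ as $t\downarrow0$. So $F_t$ is the function in (6) for the pair

$$\tfrac12\big(\sigma_t\mp\arccos(1/a_t)\big),$$

which tends to $(\psi_l,\psi_{l+1})$. For small $t$ we have $F<F_t<1$ on $E$. By (6), the new pair strictly decreases $|\nu_\psi|$ on $E$, a contradiction.

Thus $E$ interlaces the $\psi_l$ strictly. The signs alternate because the $\psi_l$ are the zeros of $\nu_\psi$ in $\mathcal I$ and are simple. ∎

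**Lemma 4.2.** *For every $\tau\in[-Z_s,Z_s]$ there is $\varphi(\tau)\in\mathcal I^s$ such that*

$$\operatorname{artanh}\nu_{\varphi(\tau)}=\operatorname{artanh}\nu_\psi-\operatorname{artanh}\tau\qquad\text{on }\Theta. \tag{10}$$

*For $|\tau|<Z_s$, its entries are the $s$ solutions of $\nu_\psi(\theta)=\tau$ in $\mathcal I$.*

**Proof.** Since $s$ is even, every $\varphi$ satisfies

$$S_\varphi(\theta+\tfrac\pi2)=(-1)^{s/2}C_\varphi(\theta),\qquad C_\varphi(\theta+\tfrac\pi2)=(-1)^{s/2}S_\varphi(\theta). \tag{11}$$

Let $|\tau|<Z_s$. By Lemma 4.1, $S_\psi-\tau C_\psi$ changes sign on each interval $[\eta_{l-1},\eta_l]$, and so has a zero $\varphi_l$ in its interior. After division by $\cos^s\theta$, this function is a nonzero polynomial of degree at most $s$ in $\tan\theta$. Hence $S_\psi-\tau C_\psi=\gamma S_\varphi$ with $\gamma\ne0$. By (11), also $C_\psi-\tau S_\psi=\gamma C_\varphi$. Therefore

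$$\nu_\varphi=\frac{\nu_\psi-\tau}{1-\tau\nu_\psi},$$

which is (10). The cases $\tau=\pm Z_s$ follow by taking a convergent subsequence in $\mathcal I^s$. ∎

**Lemma 4.3.** *Let $\varphi$ be admissible and $\varphi'\in\mathcal I^s$. Suppose that $\nu_\varphi-\nu_{\varphi'}$ is alternately nonnegative and nonpositive, starting with either sign, at $s+1$ increasing points of $\mathcal I$. Then $\varphi$ is a permutation of $\varphi'$.*

**Proof.** The function $\Delta=S_\varphi C_{\varphi'}-S_{\varphi'}C_\varphi$ has the sign of $\nu_\varphi-\nu_{\varphi'}$ on $\mathcal I$. It is a trigonometric polynomial of degree at most $s$ in $t=2(\theta-m)$. By (11) it changes sign under $t\mapsto t+\pi$, so it contains only odd harmonics. As $s$ is even,

$$\Delta=\cos^{s-1}t\;h(\tan t)$$

for a real polynomial $h$ of degree at most $s-1$.

On $\mathcal I$ we have $|t|<\pi/2$, so $h$ alternates weakly at $s+1$ increasing nodes. Its divided difference of order $s$ at these nodes is zero, and it is a sum of terms of one sign. Thus $h$ vanishes at all the nodes, and $h\equiv0$.

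It follows that $\nu_\varphi=\nu_{\varphi'}$ on $\mathcal I$. The zeros of $\nu_\varphi$ in $\mathcal I$, with multiplicity, are the entries of $\varphi$ that lie in $\mathcal I$. Those of $\nu_{\varphi'}$ are all $s$ entries of $\varphi'$, which proves the claim. ∎

Lemma 4.3 shows that $\varphi(\tau)$ is unique up to order. With Lemma 4.1, it also shows that $\psi$ is, up to order, the only admissible minimizer of $\rho(\varphi,1)$. We come to the main result.

**Theorem 4.1.** *Let $W$ be symmetric positive definite and $T$ symmetric, with $1+\mu_{\min}\mu_{\max}>0$. Let $s$ be even, and let $W^{-1}T$ have more than $s$ distinct eigenvalues. Let $\rho_s$ be the unique $r\in(0,1)$ with $q_s(r)<1$ and*

$$\operatorname{artanh}p_s(r)+\operatorname{artanh}q_s(r)=2\operatorname{artanh}Z_s. \tag{12}$$

*Then $\rho(\varphi,\omega)\ge\rho_s$ for all admissible $\varphi$ and all real $\omega$. Equality holds if and only if $\omega=\omega^*$ and $\varphi$ is a permutation of $\varphi(\tau^*)$, where*

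$$\omega^*=1-\frac{\rho_s}{s-1},\qquad \tau^*=\frac{Z_s-p_s(\rho_s)}{1-Z_s\,p_s(\rho_s)}.$$

*In particular, $\omega^*<1$ and $\rho_s<Z_s$.*

**Proof.** On the interval where $q_s(r)<1$, the left side of (12) increases continuously and strictly from $0$ to $\infty$. So $\rho_s$ is well defined. Write $r=\rho_s$ and $\zeta=\operatorname{artanh}Z_s$.

*Step 1: the value is attained.* We have $\operatorname{artanh}\tau^*=\zeta-\operatorname{artanh}p_s(r)$, which lies in $[-\zeta,\zeta]$. By (10) and (12), the largest and smallest values of $\nu_{\varphi(\tau^*)}$ on $\Theta$ are $p_s(r)$ and $-q_s(r)$. Lemma 3.2(b) gives $\rho(\varphi(\tau^*),\omega^*)=r$. Permuting the angles does not change (5).

It remains to show that any admissible $\varphi$ and real $\omega$ with $\rho(\varphi,\omega)\le r$ are the stated parameters. Fix such a choice, with its quantities $p,q,U,V$.

*Step 2: the interval $[-q,p]$ has hyperbolic length at most $2\zeta$.* The points

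$$v_1=\frac{(s-2,\ s)}{s-1-r},\qquad v_2=\frac{(s,\ s-2)}{s-1+r}$$

lie on the line $(1+r)U+(1-r)V=2$. By (7), $(U,V)$ is dominated coordinatewise by a point of the segment $[v_1,v_2]$. Indeed, one may take $v_1$ if $U\le(s-2)/(s-1-r)$, and otherwise the point of the segment with first coordinate $U$.

The function

$$H(u,v)=\operatorname{artanh}(ru^s)+\operatorname{artanh}(rv^s)$$

is finite on $[0,s/(s-1-r)]^2$, because $q_s(r)<1$. There it is convex, symmetric and strictly increasing in each variable. Symmetry and monotonicity give $H(v_2)<H(v_1)=2\zeta$. Convexity and monotonicity then give

$$\operatorname{artanh}p+\operatorname{artanh}q=H(U,V)\le2\zeta, \tag{13}$$

with equality only if $(U,V)=v_1$.

*Step 3: equality is forced.* Define $\tau$ by $\operatorname{artanh}\tau=\zeta-\operatorname{artanh}p$. By (13), $|\tau|\le Z_s$. At $\eta_0,\ldots,\eta_s$, the function $\nu_{\varphi(\tau)}$ takes alternately the values $p$ and $-q'$, where

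$$\operatorname{artanh}q'=2\zeta-\operatorname{artanh}p\ge\operatorname{artanh}q.$$

Since $-q\le\nu_\varphi\le p$ on $\Theta$, Lemma 4.3 shows that $\varphi$ is a permutation of $\varphi(\tau)$. Hence $q=q'$, equality holds in (13), and $(U,V)=v_1$. The first coordinate gives $p=p_s(r)$, so $\tau=\tau^*$. The second gives $\omega=\omega^*$ by Lemma 3.2(a).

Finally, $\rho(\psi,1)=Z_s$ and $\omega^*\neq1$, so $\rho_s<Z_s$. ∎

For the GDSSOR method, everything can be evaluated in closed form.

**Theorem 4.2.** *Let the assumptions of Theorem 4.1 hold with $s=2$, and put*

$$\kappa=\frac{2\cos2g}{\cos2g+\cos2\delta}=1+\max_{\theta\in\Theta}\tan(\theta-\theta_-)\tan(\theta_+-\theta).$$

*The optimal parameters and the optimal convergence factor are*

$$\{\varphi_1,\varphi_2\}=\{m-g,\ m+g\},\qquad\omega^*=\frac{2}{1+\sqrt\kappa},\qquad\rho_2=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{14}$$

*If $T$ is positive semi-definite, the optimal scaling parameters of (2) are therefore the positive numbers*

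$$\alpha=\cot(m\pm g),\qquad\beta=\tan(m\mp g).$$

*For $\omega=1$, the optimal angles are $m\pm c$, where $c\in(0,\delta)$ satisfies $\cos2c=\sqrt{\cos2g\cos2\delta}$. The corresponding factor is*

$$Z_2=\frac{\sqrt{\cos2g}-\sqrt{\cos2\delta}}{\sqrt{\cos2g}+\sqrt{\cos2\delta}}.$$

**Proof.** Since $\Theta$ has at least three points, $g<\delta$ and $\theta_-<\theta_c<\theta_+$. On $\Theta$, the function $X(\theta)=\cos2(\theta-m)$ has minimum $\cos2\delta>0$ at $\theta_\pm$ and maximum $\cos2g$ at $\theta_c$. Applying (6) to the pair $\theta_-,\theta_+$ shows that the two expressions for $\kappa$ agree.

For $\varphi=(m-c,m+c)$ with any $c\in[0,\delta]$, identity (6) gives

$$\nu_\varphi=\frac{X-\cos2c}{X+\cos2c},\qquad\operatorname{artanh}\nu_\varphi=\frac12\log\frac{X}{\cos2c}.$$

If $\cos2c=\sqrt{\cos2g\cos2\delta}$, then $\nu_\varphi$ attains its maximum modulus on $\Theta$ with alternating signs at $\theta_-,\theta_c,\theta_+$. By Lemma 4.3 this pair is the minimizer in (9). Thus

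$$2\operatorname{artanh}Z_2=\frac12\log\frac{\cos2g}{\cos2\delta},$$

which proves the assertions for $\omega=1$.

Next take $c=g$. Then $p=0$, $q=\kappa-1$ and $\operatorname{artanh}q=2\operatorname{artanh}Z_2$. Since $p_2\equiv0$, equation (12) says that $q_2(\rho_2)=\kappa-1$, or

$$\Big(\frac{1+\rho_2}{1-\rho_2}\Big)^2=\kappa.$$

By Lemma 3.2(b), this pair attains $\rho_2$ with $\omega=1-\rho_2$. It is the unique optimum by Theorem 4.1. If $T$ is positive semi-definite, then $m\pm g\in(\theta_-,\theta_+)\subset(0,\pi/2)$, so $\alpha,\beta>0$. ∎

When $\delta\ge\pi/4$, which requires an indefinite $T$, the interior eigenvalues no longer affect the two-step optimum.

**Theorem 4.3.** *Let $s=2$ and $\delta\ge\pi/4$. The minimum of $\rho(\varphi,\omega)$ over admissible $\varphi$ and real $\omega$ is $\tan^2(\delta/2)$. It is attained at $\varphi_1=\varphi_2=m$ and $\omega=1-\tan^2(\delta/2)$.*

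**Proof.** Let $\rho(\varphi,\omega)\le r$ with $0<r<1$. Then $\cos(\varphi_1-\varphi_2)>0$ by Theorem 3.1. One of the points $\theta=\theta_\pm$ satisfies $2\delta\le|2\theta-\varphi_1-\varphi_2|<\pi$. As $\cos2\delta\le0$, we have $-1<F(\theta)\le\cos2\delta$ in (6), and so $q\ge\tan^2\delta$. The last inequality of (7) gives $\tan^2\delta\le4r/(1-r)^2$, that is, $r\ge\tan^2(\delta/2)$. For $\varphi_1=\varphi_2=m$ we have $p=0$ and $q=\tan^2\delta$, and Lemma 3.2(b) applies. ∎

**Remark 4.1.** Spectral bounds suffice for a guaranteed rate. Suppose that $g'\le|\theta-m'|\le\delta'$ on $\Theta$, with $0\le g'<\delta'<\pi/4$. Compute $\kappa'$ from the first formula for $\kappa$, and the parameters from (14), using $m',g',\delta'$. Then $p=0$ and $q\le\kappa'-1$. By Lemma 3.2(b), the spectral radius is at most $(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$.

## 5. Comparisons and examples

The choice $\alpha\beta=1$ of [9, 12] means $\varphi_1=\varphi_2$. In that case $p=0$ and $q\ge\tan^2\delta$, with equality at $\varphi_1=m$. By (8), the best factor under this constraint is $\tan^2(\delta/2)$, which is the optimal PGSOR factor of [7]. Under the assumptions of Theorem 4.2,

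$$\rho_2\le\tan^2(\delta/2)<3-2\sqrt2,$$

and the first inequality is strict unless $g=0$. So $\alpha\beta=1$ is optimal exactly when $\tan m$ is an eigenvalue of $W^{-1}T$. Otherwise the real form (4) has a smaller factor than PGSOR with the same number of solves per sweep, although it uses two inner matrices.

A stronger competitor arises when the two steps of (4) have separate relaxation factors $\omega_1,\omega_2$. This family contains AGSOR ($\varphi_1=\varphi_2=0$) and PAGSOR ($\varphi_1=\varphi_2$), so its optimum is at most $\rho_2$. In the next result, the attaining choice is of the type found in [4, 10], while the lower bound covers all admissible pairs.

**Proposition 5.1.** *Let $\delta>0$. The least spectral radius of the two-step iteration, over admissible $\varphi_1,\varphi_2$ and real $\omega_1,\omega_2$, is*

$$\hat\rho=\frac{\cos g-\cos\delta}{\cos g+\cos\delta}.$$

**Proof.** As in Lemma 2.1, the characteristic polynomials are

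$$\chi_\theta(\lambda)=(\lambda+\omega_1-1)(\lambda+\omega_2-1)-\omega_1\omega_2\nu_\varphi(\theta)\lambda.$$

If the spectral radius is $r<1$, then for all $\theta\in\Theta$

$$(1-r)^2\le|\chi_\theta(1)|=\frac{|\omega_1\omega_2\cos(\varphi_1-\varphi_2)|}{C_\varphi(\theta)}\le(1+r)^2. \tag{15}$$

Put $w_-=\sin(\theta_+-\theta_c)/\sin2\delta$ and $w_+=\sin(\theta_c-\theta_-)/\sin2\delta$. These weights are nonnegative, their sum is $\cos g/\cos\delta$, and

$$\cos(\theta_c-\varphi_l)=w_-\cos(\theta_--\varphi_l)+w_+\cos(\theta_+-\varphi_l).$$

The Cauchy–Schwarz inequality gives

$$C_\varphi(\theta_c)\ge(w_-+w_+)^2\min\{C_\varphi(\theta_-),C_\varphi(\theta_+)\}.$$

With (15), this yields $(1+r)/(1-r)\ge\cos g/\cos\delta$, that is, $r\ge\hat\rho$.

Conversely, take $\varphi_1=\varphi_2=m$, and let $1-\omega_1$ and $1-\omega_2$ be the zeros of

$$z^2-\big(2\hat\rho+(1-\hat\rho)^2\sin^2g\big)z+\hat\rho^2,$$

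which are real. Then $\chi_\theta(0)=\hat\rho^2$. Moreover, $\chi_\theta(1)=(1-\hat\rho)^2\cos^2g/\cos^2(\theta-m)$ lies between $(1-\hat\rho)^2$ and $(1+\hat\rho)^2$. So both zeros of $\chi_\theta$ have modulus $\hat\rho$. ∎

**Example 5.1 (four steps against all two-step schemes).** Fix $\delta\in(0,\pi/4)$ and let $0<\epsilon<\delta$. Suppose that $\Theta$ has at least five points, contains $m$, and lies within distance $\epsilon$ of $\{\theta_-,m,\theta_+\}$. By Proposition 5.1, every two-step scheme above, including PAGSOR, has factor at least $\tan^2(\delta/2)$.

Now test (9) with $(\theta_-,m,m,\theta_+)$. On $\mathcal I$, both $\tan^2(\theta-m)$ and $\tan(\theta-\theta_-)\tan(\theta_+-\theta)$ are below $1$. At each point of $\Theta$, one of them is at most $\tan\epsilon\tan2\delta$. Hence

$$\rho_4<Z_4\le\tan\epsilon\tan2\delta.$$

The factor per two real solves is $\rho_4^{1/2}$, and it tends to zero with $\epsilon$. The ratio of the asymptotic convergence rates per solve is therefore unbounded.

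**Example 5.2 (high contrast).** Let $K_1,K_2$ be singular, symmetric and positive semi-definite, with $K_1+K_2$ positive definite. Suppose that the nonzero eigenvalues of $(K_1+K_2)^{-1}K_1$ are at least $c>0$. Take

$$A=K_2+(1+i)RK_1,\qquad R>0,$$

as in a diffusion problem with two materials. Each eigenvalue $t\in[0,1]$ of $(K_1+K_2)^{-1}K_1$ gives an eigenvalue $\mu=Rt/(1-t+Rt)$ of $W^{-1}T$. Thus $\theta_-=0$, $\theta_+=\pi/4$, and

$$\kappa-1=\max_\mu\frac{\mu(1-\mu)}{1+\mu}\le\frac{1}{2Rc}.$$

The optimal two-step factor is at most $(\kappa-1)/4\le1/(8Rc)$. In contrast, every choice with $\alpha\beta=1$ has factor at least $\tan^2(\pi/16)\approx0.0396$, whatever the value of $R$.

**Example 5.3 (a test problem from [9]).** In Example 6.1 of [9], with a $16\times16$ grid and the data of Table 1 there, the eigenvalues of $W^{-1}T$ are $(10\pi+0.02\xi)/(\xi-\pi^2)$. Here $\xi$ runs over the eigenvalues of the discrete negative Laplacian. This gives $\theta_-\approx1.94^\circ$, $\theta_c\approx39.71^\circ$ and $\theta_+\approx72.85^\circ$. Evaluating (14), we obtain

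$$(\alpha,\beta,\omega)\approx(1.20,\ 0.70,\ 0.90),\qquad\rho_2\approx0.102.$$

The values found in [9] by minimizing iteration counts are $(1.25,0.72,0.89)$. The formula-based choice $\omega=0.7635$ reported there has spectral radius at least $|1-\omega|=0.2365$. In this example $g$ is small, and the gain over optimal PGSOR is slight.

## 6. Conclusions

For $W$ positive definite and $T$ positive semi-definite, we have determined the exact convergence region of the GDSSOR method and its jointly optimal parameters. This answers the parameter question left open in [9]. With at least three distinct eigenvalues, one optimal angle is the point of $\Theta$ nearest to the midpoint $m$, and the other is its reflection in $m$. For any even number of steps, Theorem 4.1 obtains the joint optimum from the unrelaxed one by a scalar equation and a hyperbolic translation.

For $s\ge4$ we do not give a closed form for the solution of (9), which Lemmas 4.1 and 4.3 characterize by alternation. Our comparisons concern the spectral radii of stationary iterations with exact inner solves. They do not include factorization costs or Krylov acceleration, and the case of odd $s$ is not treated.
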